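# Undecidability of Mean Square Stability for Noncausal Singular Stochastic Systems with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

*Abstract—* This paper identifies a limit of the stability theory for discrete-time singular stochastic Markov jump systems with state-dependent noise. The noise is scalar, white and Gaussian, and it does not enter the algebraic constraints. Solutions are understood pathwise, so they may depend on future noise and future modes. If every mode has index one, the strict linear matrix inequality (LMI) of Zhao and Zhang is necessary and sufficient for mean square stability. We prove that with two modes of index two, mean square stability is undecidable for every irreducible transition matrix. It is also undecidable without jumps, at index eleven. In both results only the noise matrices vary, and the solutions are unique, have finite second moments and tend to zero almost surely. No algorithm can separate the systems whose second moments are $O(4^{-k})$ from those in which a second moment outgrows every exponential. Hence no computable hierarchy of LMIs is exact for these classes.

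*Index Terms—* Singular stochastic systems; mean square stability; noncausality; matrix inequalities; undecidability.

## I. Introduction

Singular systems couple dynamic equations with algebraic constraints. In discrete time they can be noncausal, which means that the present state is determined partly by future data. The dynamic Leontief model is a classical example [1], [2]. Adding abrupt changes and environmental noise gives the model

$$Ex(k+1)=A(r_k)x(k)+C(r_k)x(k)w(k),\qquad k\ge 0. \tag{1}$$

For $E=I$, mean square stability of (1) is characterized by coupled Lyapunov inequalities [3]. For singular $E$, stability conditions for (1) or its Itô counterpart were obtained in [4]–[7], and the noise-free case was studied in [8], [9]. In particular, Zhao and Zhang [6] gave two tests for (1). One is a deterministic singular system of order $Nn(n+1)/2$, obtained by the $\mathcal H$-representation of [10]. The other is a strict LMI. Both are sufficient conditions for admissibility, which includes causality. However, the solvability hypothesis [6, Lemma 6] and the stability notion [6, Definition 5] also cover noncausal modes. More recently, exact well-posedness criteria were found for singular Itô equations [11], [12]. It is therefore natural to ask whether the tests of [6] extend to an exact stability criterion for noncausal systems.

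The closest negative results known to us concern other questions. Boundedness of all products of two matrices is undecidable [13], and the Lyapunov exponent of a random matrix product cannot be approximated algorithmically [14]. For random products of this kind, mean square stability is still an eigenvalue problem. Continuous-time singular equations can have noncomputable solutions [15], but that result concerns the response to an input. We know of no earlier undecidability result for mean square stability of (1).

In this paper we show that, for pathwise solutions and Gaussian noise, no such extension exists. Under the rank assumption of [6], the LMI of [6] is already exact at index one (Proposition 1). Mean square stability is undecidable for one mode of index eleven (Theorem 1). It is also undecidable for two modes of index two, each of which is stable and satisfies the solvability hypothesis of [6] (Theorem 2). Thus, for jump systems, the index restriction in [6] cannot be relaxed even by one. The proof uses noncausality to divide by polynomials in the noise. The poles created in this way give rare noise sequences a large weight in the second moment, and these sequences carry out a computation.

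Notations: $\|\cdot\|$: the Euclidean norm; $e_i$: the $i$th unit vector; $\mathbb E$: expectation; $\log^+a=\max(\log a,0)$; $P>0$: $P$ is symmetric positive definite; $c$: a positive constant that may depend on the system and change from line to line, but does not depend on $k$ or $L$.

## II. Preliminaries

In (1), $x(k)\in\mathbb R^n$ and $\operatorname{rank}E=r<n$. The $w(k)$ are independent standard normal variables. The Markov chain $r_k$ is independent of the noise, takes values in $S=\{1,\dots,N\}$, and has transition probabilities $\lambda_{ij}$.

A pair $(E,A)$ is regular if $\det(sE-A)\not\equiv0$. It is then equivalent to $(\operatorname{diag}(I,\mathcal N),\operatorname{diag}(J,I))$ with $\mathcal N$ nilpotent [2]. Its *index* is the least $\nu\ge1$ with $\mathcal N^\nu=0$. Equivalently, $\|(sE-A)^{-1}\|$ has exact order $|s|^{\nu-1}$ as $s\to\infty$. Causality means $\nu=1$.

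The following assumption is taken from [6].

**Assumption 1:** $\operatorname{rank}[E\ \ C(i)]=\operatorname{rank}E$ for all $i\in S$.

The first solvability hypothesis of [6, Lemma 6] is stronger. It requires nonsingular $U_i,V_i$ and nilpotent $\mathcal N_i$ with

$$U_iEV_i=\begin{bmatrix}I&0\\0&\mathcal N_i\end{bmatrix},\quad U_iA(i)V_i=\begin{bmatrix}J_i&0\\0&I\end{bmatrix},\quad U_iC(i)V_i=\begin{bmatrix}*&*\\0&0\end{bmatrix}. \tag{2}$$

**Definition 1:** Given a realization of the noise and the chain, a *path solution* is a sequence $x(k)$ that satisfies (1) for all $k\ge0$. System (1) has *unique solutions* if, for each $r_0$, almost surely the only path solution with $Ex(0)=0$ is zero. A vector $x_0$ is *consistent* with $r_0$ if almost surely there is a path solution with $x(0)=x_0$.

**Definition 2:** System (1) is *mean square stable* if it has unique solutions and $\mathbb E\|x(k)\|^2\to0$ for every $r_0$ and every $x_0$ consistent with it.

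**Definition 3:** An *envelope* of (1) is a sequence of random variables $\Gamma(k)$ such that, almost surely, every path solution satisfies $\|x(k)\|\le\Gamma(k)\|Ex(0)\|$ for all $k$.

**Remark 1:** As in the deterministic noncausal theory, a solution may depend on the future. This is essential below, and we make no undecidability claim for solutions that are required to be nonanticipating. Our stability bounds hold for an envelope, so they also cover bounded random initial states. Our instability results use one fixed deterministic initial state.

The causal case follows from standard arguments and is recorded for comparison.

**Proposition 1:** Let Assumption 1 hold and let every $(E,A(i))$ be regular of index one. Let $F\in\mathbb R^{n\times(n-r)}$ have full column rank and satisfy $E^TF=0$. Then (1) is mean square stable if and only if the LMI of [6, Theorem 6] is feasible, that is, there are $P(i)>0$ and a nonsingular symmetric $Q$ such that, for all $i\in S$,

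$$A(i)^TY_iA(i)+C(i)^TY_iC(i)-E^TP(i)E<0,\qquad Y_i=\sum_j\lambda_{ij}P(j)+FQF^T. \tag{3}$$

**Proof:** We may take $E=\operatorname{diag}(I_r,0)$ and $F=[0\ \ I]^T$. The last block row of $C(i)$ is then zero. By the index assumption, the constraint $F^TA(i)x=0$ determines $x=(x_1,x_2)$ from $x_1$. Thus (1) reduces to $x_1(k+1)=(\tilde A_{r_k}+\tilde C_{r_k}w(k))x_1(k)$. By [3], this system is mean square stable if and only if there are $X_i>0$ with

$$\tilde A_i^T\bar X_i\tilde A_i+\tilde C_i^T\bar X_i\tilde C_i-X_i<0,\qquad \bar X_i=\sum_j\lambda_{ij}X_j.$$

These inequalities are the restrictions of (3) to $\ker F^TA(i)$, with $X_i$ the leading block of $P(i)$. This proves sufficiency. For necessity, take $P(i)=\operatorname{diag}(X_i,I)$ and $Q=-\gamma I$. The matrix $Q$ contributes $-\gamma\|F^TA(i)x\|^2$ to the quadratic form, so Finsler's lemma gives (3) for large $\gamma$. ∎

Our reduction starts from the Post correspondence problem. An *instance* consists of five pairs $(a_j,b_j)$ of words over $\{1,2\}$, where no pair consists of two empty words. It is *solvable* if $a_{j_1}\cdots a_{j_l}=b_{j_1}\cdots b_{j_l}$ for some $l\ge1$ and some indices $j_1,\dots,j_l$. Solvability is undecidable [16].

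Following the idea of Paterson [17], we encode words by numbers. Let $|a|$ be the length of $a$, and let $\langle a\rangle$ be the integer with ternary digits $a$. This encoding is injective, and

$$0\le\langle a\rangle<3^{|a|},\qquad \langle ab\rangle=3^{|b|}\langle a\rangle+\langle b\rangle.$$

Put $z^*=(0,0,1,0)$ and define affine maps of $\mathbb R^4$ by

$$\begin{aligned}f_j(z)&=\big(3^{|a_j|}z_1+\langle a_j\rangle,\ 3^{|b_j|}z_2+\langle b_j\rangle,\ 0,\ 0\big),\qquad 1\le j\le5,\\ f_0(z)&=(\Delta,-\Delta,1,0),\qquad \Delta=2(z_1-z_2)+z_3.\end{aligned}$$

They send $\mathbb Z^4$ into $\mathbb Z^3\times\{0\}$. A common Lipschitz constant is $K=\max_j\{5,3^{|a_j|},3^{|b_j|}\}$.

**Lemma 1:** The instance is solvable if and only if some nonempty composition of $f_0,\dots,f_5$ fixes $z^*$.

**Proof:** Applying $f_{j_1},\dots,f_{j_l}$ in turn to $z^*$, with $l\ge1$ and all $j_i\ne0$, gives

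$$(\langle a_{j_1}\cdots a_{j_l}\rangle,\langle b_{j_1}\cdots b_{j_l}\rangle,0,0).$$

If the two words agree, $f_0$ returns this point to $z^*$.

Suppose the instance is unsolvable. A return to $z^*$ must use $f_0$. At its first use, $\Delta$ is either $1$ or twice a nonzero integer. The orbit therefore enters

$$\mathcal D=\{z\in\mathbb Z^2\times\{0,1\}\times\{0\}:\ z_1z_2<0\}.$$

The map $z\mapsto3^{|a|}z+\langle a\rangle$ preserves the sign of a nonzero integer, and $\Delta\ne0$ on $\mathcal D$. Hence all six maps preserve $\mathcal D$, which does not contain $z^*$. ∎

Next we construct singular systems that divide by polynomials in the noise. Fix integers $d,g\ge2$ and $h\ge1$. Let

$$W(\omega)=I_g-\sum_{i=0}^h\omega_i\Big(W_i+\sum_{j=0}^h\omega_jW_{ij}\Big)$$

be any matrix polynomial of degree at most two with rational coefficients and $W(0)=I_g$. Put $\rho(\omega)=W(\omega)^{-1}e_1$, and let $R(\omega)$ be the last entry of $\rho(\omega)$.

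Let $m=(h+2)g$ and $u=(\beta,\beta^0,\dots,\beta^h)\in\mathbb R^m$. For a scalar $y$, the equations

$$\beta=e_1y+\sum_i\omega_i\Big(W_i\beta+\sum_jW_{ij}\beta^j\Big),\qquad \beta^j=\omega_j\beta$$

have the form

$$u=e_1y+\sum_{i=0}^h\omega_iM_iu \tag{4}$$

with rational matrices $M_i$. If $\det W(\omega)\neq0$, their only solution is $\beta=\rho(\omega)y$, $\beta^j=\omega_j\rho(\omega)y$.

Take the state $x=(y_0,\dots,y_{d-1},p_1,\dots,p_h,q_1,\dots,q_{h+1},u)$, where $y_i\in\mathbb R$ and $p_j,q_j,u\in\mathbb R^m$. With the abbreviations $y_d=e_g^Tu$, $p_0=u$ and $q_0=u-e_1y_0$, consider

$$\begin{aligned}y_i(k+1)&=y_{i+1}(k),&&0\le i<d,\\ p_{j+1}(k+1)&=p_j(k),&&0\le j<h,\\ q_{j+1}(k+1)&=q_j(k)-M_jp_j(k)w(k),&&0\le j\le h,\\ 0&=q_{h+1}(k).\end{aligned} \tag{5}$$

This is (1) with $N=1$, $n=d+(2h+2)m$ and $E=\operatorname{diag}(I_{n-m},0)$. Assumption 1 holds, and $A$ is an integer matrix that does not depend on $W$. Let $x^*$ be the state with $y_{d-1}=1$ and all other entries zero. Write $y=y_0$ and $\mathbf w_k=(w(k),\dots,w(k+h))$.

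**Lemma 2:** (i) In (5), $(E,A)$ is regular of index $h+2$, and all its finite eigenvalues are zero.

(ii) Almost surely, each choice of $y_0(0),\dots,y_{d-1}(0),p_1(0),\dots,p_h(0)$ gives exactly one path solution. For this solution, $u(k)$ solves (4) with $\omega=\mathbf w_k$ and $y=y(k)$, and

$$y_i(k)=y(k+i),\qquad y(k+d)=R(\mathbf w_k)y(k), \tag{6}$$

$$q_j(k)=\sum_{i=j}^hw(k+i-j)M_ip_j(k),\qquad 0\le j\le h. \tag{7}$$

In particular, solutions are unique and $x^*$ is consistent.

**Proof:** (i) For $s\ne0$, solve $(sE-A)x=f$. The last two lines of (5) give $q_{h+1},\dots,q_0$ in turn, and the map $f\mapsto q_0$ is a polynomial in $s$ of degree exactly $h+1$. Since $g\ge2$, we have $y_d=e_g^Tq_0$. Divisions by $s$ now give $y_{d-1},\dots,y_0$. Then $u=q_0+e_1y_0$, and further divisions by $s$ give $p_1,\dots,p_h$. Thus the inverse exists for all $s\neq0$ and has exact order $|s|^{h+1}$.

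(ii) Assume the second and fourth lines of (5). By downward induction on $j$, the third line is equivalent to (7). For $j\ge1$, (7) only defines $q_j$. For $j=0$, it is (4) with $\omega=\mathbf w_k$. The polynomial $\det W$ is nonzero, so almost surely $\det W(\mathbf w_k)\ne0$ for all $k$. Hence $u(k)$ is determined by $y(k)$, and the first two lines of (5) become a forward recursion, which yields (6). If $y_{d-1}(0)=1$ and the other free data vanish, then $y(0)=0$. So $u(0)=0$ and all $q_j(0)=0$, which gives $x(0)=x^*$. ∎

## III. Stability of systems without jumps

In this section we apply Lemma 2 with $d=6$, $h=9$ and $g=14$, so that $m=154$ and $n=3086$. Write $\omega=(z,t,z')\in\mathbb R^4\times\mathbb R^2\times\mathbb R^4$. Given an instance, put $\theta=10^{-5}/K$ and

$$D_j=z_4^2+\|z'-f_j(z)\|^2,\qquad \kappa_j=\frac{z_4}{D_j},\qquad D_*=\|t\|^2+\|z-z^*\|^2.$$

Define $W(\omega)\beta=e_1y$ by the equations

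$$\beta_1=y,\qquad D_j\beta_{2+j}=z_4\beta_1,\qquad D_j\beta_{8+j}=z_4\beta_{2+j},\qquad D_*\beta_{14}=\theta t_1\sum_{j=0}^5\beta_{8+j},$$

where $0\le j\le5$ and each equation containing $D_j$ is divided by $D_j(0)=\|f_j(0)\|^2\neq0$. Since $D_*(0)=1$, we have $W(0)=I$. The entries of $\rho$ are $1$, the $\kappa_j$, the $\kappa_j^2$, and

$$R(\omega)=\frac{\theta\,t_1}{\|t\|^2+\|z-z^*\|^2}\sum_{j=0}^5\frac{z_4^2}{\big(z_4^2+\|z'-f_j(z)\|^2\big)^2}.$$

By (6), stability depends on the products

$$\Pi_L=\prod_{l=0}^{L-1}R(\mathbf w_{6l}),\qquad \Pi_0=1.$$

Put $Z_l=(w(6l),\dots,w(6l+3))$. In the factor $R(\mathbf w_{6l})$ we have $z=Z_l$ and $z'=Z_{l+1}$, and its pair $t$ occurs in no other factor.

Two integrals explain the choice of $R$. First, for $z_4\ne0$, the substitution $z'=f_j(z)+z_4\zeta$ gives

$$\kappa_j^4\,dz'=(1+\|\zeta\|^2)^{-4}\,d\zeta. \tag{8}$$

So in the second moment, one step along $f_j$ has constant total weight, however small its error scale $|z_4|$ is. Second, the function

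$$G(a)=\int_{\|t\|\le1}\frac{t_1^2\,dt}{(\|t\|^2+a^2)^2}=\frac\pi2\int_0^1\frac{\tau\,d\tau}{(\tau+a^2)^2},\qquad a>0,$$

is positive and decreasing, and

$$\frac\pi4\log^+\frac1a\le G(a)\le\frac\pi2\log(1+a^{-2}). \tag{9}$$

So each visit near $z^*$ contributes a logarithmic gain.

**Lemma 3:** Let the $w(k)$ be independent with densities bounded by $1$. They need not be identically distributed.

(i) For every instance and every $L$, $\mathbb E\Pi_L^2<\infty$ and $\mathbb E|\Pi_L|\le2^{-6L}$.

(ii) If the instance is unsolvable, then $\mathbb E\Pi_L^2\le4^{-6L}$ for every $L$.

**Proof:** Let $L\ge1$ and $\ell_l=\log^+(1/\|Z_l-z^*\|)$. Outside the unit disc, $t_1^2/D_*^2\le1$. By (9), the average of $t_1^2/D_*^2$ over the pair $t$ in $R(\mathbf w_{6l})$ is therefore at most $4(1+\ell_l)$. Use $(\sum_j\kappa_j^2)^2\le6\sum_j\kappa_j^4$, bound the densities of $Z_1,\dots,Z_L$ by $1$, and apply (8) successively. This gives

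$$\mathbb E\Pi_L^2\le(24\theta^2)^L\sum_{j_1,\dots,j_L}\mathbb E\int\prod_{l=0}^{L-1}(1+\ell_l)\prod_{l=1}^L\frac{d\zeta_l}{(1+\|\zeta_l\|^2)^4}. \tag{10}$$

On the right, the expectation is over $Z_0$, and the other $Z_l$ are defined by

$$Z_l=f_{j_l}(Z_{l-1})+Z_{l-1,4}\,\zeta_l. \tag{11}$$

Since $\|Z_l-z^*\|\ge|Z_{l,4}|=|Z_{0,4}\zeta_{1,4}\cdots\zeta_{l,4}|$, we have

$$1+\max_l\ell_l\le B:=\Big(1+\log^+\frac1{|Z_{0,4}|}\Big)\prod_{l=1}^L\Big(1+\log^+\frac1{|\zeta_{l,4}|}\Big). \tag{12}$$

Every power of $B$ is integrable in (10). Hence $\mathbb E\Pi_L^2<\infty$.

Now let the instance be unsolvable. We show that close visits to $z^*$ are far apart, as in Siegel's treatment of small divisors [18]. Put

$$\sigma_l=\sum_{i=1}^l\log(2K+2\|\zeta_i\|).$$

Fix $l<l'$, and consider the exact orbit $z^{(l)}=z^*$, $z^{(i)}=f_{j_i}(z^{(i-1)})$ for $l<i\le l'$. Its fourth coordinate is zero, so $|Z_{i,4}|\le\|Z_i-z^{(i)}\|$. By (11),

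$$\|Z_i-z^{(i)}\|\le(K+\|\zeta_i\|)\,\|Z_{i-1}-z^{(i-1)}\|.$$

By Lemma 1, $z^{(l')}$ and $z^*$ are distinct integer points. Therefore

$$1\le\|Z_{l'}-z^*\|+\|Z_{l'}-z^{(l')}\|\le \mathrm e^{\sigma_{l'}-\sigma_l}\max\{\|Z_l-z^*\|,\|Z_{l'}-z^*\|\},$$

and so

$$\min(\ell_l,\ell_{l'})\le\sigma_{l'}-\sigma_l. \tag{13}$$

Among any $i+1$ of the numbers $\sigma_l\in[0,\sigma_L]$, two differ by at most $\sigma_L/i$. By (13), the $(i+1)$st largest of $\ell_0,\dots,\ell_{L-1}$ is thus at most $\sigma_L/i$. Bounding the largest by (12), we obtain

$$\prod_{l=0}^{L-1}(1+\ell_l)\le B\prod_{i=1}^{L-1}\frac{i+\sigma_L}i\le B\frac{(L+\sigma_L)^{L-1}}{(L-1)!}\le B\,\mathrm e^{L+\sigma_L}\le B\,(2\mathrm eK)^L\prod_{l=1}^L(1+\|\zeta_l\|). \tag{14}$$

With this bound, the integral in (10) factorizes. The factor involving $Z_0$ is at most $3$. Each $\zeta_l$ contributes

$$\int_{\mathbb R^4}\frac{(1+\|\zeta\|)(1+\log^+(1/|\zeta_4|))}{(1+\|\zeta\|^2)^4}\,d\zeta\le2\int_{\mathbb R^4}\frac{d\zeta}{(1+\|\zeta\|^2)^3}+4\int_{\mathbb R^3}\frac{d\zeta}{(1+\|\zeta\|^2)^3}=2\pi^2<20.$$

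There are $6^L$ index sequences, so

$$\mathbb E\Pi_L^2\le3\,(5760\,\mathrm eK\theta^2)^L\le4^{-6L}.$$

This proves (ii).

For $L=1$, (14) follows from (12) alone. Hence $\mathbb ER(\mathbf w_k)^2\le4^{-6}$ for every instance and every $k$. The factors of $\Pi_L$ with even $l$ are independent, and so are those with odd $l$. The Cauchy–Schwarz inequality between these two groups gives $\mathbb E|\Pi_L|\le2^{-6L}$. ∎

**Lemma 4:** Let the $w(k)$ be independent centered normal variables with a common positive variance. If the instance is solvable, then there are $c>0$ and $T\ge1$ such that $\mathbb E\Pi_L^2\ge c^LL^{L/T}$ for all $L\ge1$.

**Proof:** By Lemma 1, there is an orbit $z^{(0)}=z^*$, $z^{(l)}=f_{j_l}(z^{(l-1)})$ with some period $T$. Put $\delta=\mathrm e^{-L}$. Restrict the expectation to the event on which every pair $t$ lies in the unit disc and

$$Z_l\in z^{(l)}+[\delta/4,\delta/2]^4,\qquad 0\le l\le L.$$

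All noise values involved then lie in a fixed bounded interval, so their joint density is at least $c^L$.

On this event, $\|Z_l-z^{(l)}\|\le\delta$ and $\|Z_{l+1}-f_{j_{l+1}}(Z_l)\|\le(1+K)\delta$. Thus $\kappa_{j_{l+1}}(\mathbf w_{6l})\ge c/\delta$, and $(\sum_j\kappa_j^2)^2\ge c\delta^{-4}$ in every factor. Integration over the pair $t$ in $R(\mathbf w_{6l})^2$ gives $G(\|Z_l-z^*\|)$. This is at least $c$ for all $l$. By (9), it is at least $\pi L/4$ when $T$ divides $l$, which happens for at least $L/T$ indices $l<L$. Each of the $L+1$ boxes has volume $(\delta/4)^4$. Therefore

$$\mathbb E\Pi_L^2\ge c^L\,\delta^{4(L+1)}\,\delta^{-4L}\,L^{L/T}=(c\,\mathrm e^{-4})^LL^{L/T}.\qquad∎$$

**Theorem 1:** Let $N=1$ and $n=3086$. There are fixed integer matrices $E,A$, a fixed vector $x^*$, and an algorithm that assigns to each instance a rational matrix $C$, such that (1) has the following properties.

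(i) Assumption 1 holds. The pair $(E,A)$ is regular of index $11$, and all its finite eigenvalues are zero.

(ii) Solutions are unique and $x^*$ is consistent. There is an envelope with $\mathbb E\Gamma(k)^2<\infty$ and $\mathbb E\Gamma(k)\le c\,2^{-k}$ for all $k$. In particular, almost surely all path solutions tend to zero.

(iii) If the instance is unsolvable, then $\mathbb E\Gamma(k)^2\le c\,4^{-k}$, so (1) is mean square stable.

(iv) If the instance is solvable, the solution from $x^*$ satisfies $(\mathbb E\|x(k)\|^2)^{1/k}\to\infty$. This remains true when the noise is multiplied by any $\varepsilon\ne0$.

**Proof:** Take system (5) with the above $W$. Lemma 2 gives (i), uniqueness, and the consistency of $x^*$. For $0\le i\le5$, (6) gives

$$y(6L+i)=\Pi_L^{(i)}y_i(0),\qquad \Pi_L^{(i)}=\prod_{l<L}R(\mathbf w_{6l+i}).$$

Also, $p_j(k)=u(k-j)$ for $k\ge j$, and $p_j(k)=p_{j-k}(0)$ for $k<j$. By (4) and (7), each entry of $x(k)$ is therefore a linear combination of entries of $Ex(0)$ multiplied by variables of the form

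$$\mu\,\kappa\,\Pi_L^{(i)},\qquad |6L-k|\le14. \tag{15}$$

Here $\mu$ is a monomial of degree at most two in the noise, and $\kappa$ is $1$, $\kappa_j(\mathbf w_{6L+i})$ or $\kappa_j(\mathbf w_{6L+i})^2$. The number of terms and their coefficients are bounded uniformly in $k$. A constant multiple of the sum of the absolute values of the variables (15) that occur is thus an envelope.

Let $a\in\{1,2\}$. Weighting the Gaussian law by $|\mu|^a/\mathbb E|\mu|^a$ preserves independence, and $\mathbb E|\mu|^a\le3$. The new densities are proportional to $|v|^b\mathrm e^{-v^2/2}$ with $b\in\{0,1,2,4\}$, and all of them are bounded by $1$. Let $\tilde{\mathbb E}$ denote expectation under the weighted law.

The product $\Pi_L^{(i)}$ does not involve the last four entries of $\mathbf w_{6L+i}$. Since $|\kappa|^a\le1+\kappa_j^4$, (8) bounds the average of $|\kappa|^a$ over these entries by a constant. Hence

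$$\mathbb E|\mu\kappa\Pi_L^{(i)}|^a\le c\,\tilde{\mathbb E}|\Pi_L^{(i)}|^a.$$

Lemma 3 now gives the moment bounds in (ii) and (iii). Since $\sum_k\mathbb E\Gamma(k)<\infty$, we have $\Gamma(k)\to0$ almost surely.

For the solution from $x^*$, the variable $y(6L+5)=\Pi_L^{(5)}$ is an entry of $Ex(k)$ whenever $6L\le k\le6L+5$. Lemma 2 is unaffected by scaling the noise, so Lemma 4 gives (iv). ∎

**Corollary 1:** The following statements hold for the systems of Theorem 1.

(i) Mean square stability is undecidable, even though each system has one of the two behaviors in Theorem 1(iii) and (iv).

(ii) No algorithm assigns to each system a finite or infinite sequence of rational LMIs, strict or not, such that the system is mean square stable exactly when one of them is feasible.

(iii) For a solvable instance and $x(0)=x^*$, the sequence $\mathbb E\|x(k)\|^2$ is not a linear output of any regular deterministic system $\mathcal E\psi(k+1)=\mathcal A\psi(k)$ of finite order.

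**Proof:** Part (i) follows from [16]. For (ii), recall that feasibility of a rational LMI is decidable [19]. Testing the LMIs in turn while searching for a solution of the instance would then decide solvability. For (iii), the solutions of a regular deterministic system grow at most exponentially. ∎

**Remark 2:** The proof of (ii) applies to any enumerable family of certificates that an algorithm can check. Part (iii) shows that the $\mathcal H$-representation in [6, Theorem 4] cannot be extended to these systems by increasing its order.

## IV. Stability of systems with Markov jumps

In this section two modes are used to lower the index to two. The system keeps two copies of the state of (5). It performs one step of (5) at each jump and only contracts between jumps.

**Theorem 2:** Let $N=2$ and $n=6018$. There are fixed rational matrices $E,A(1),A(2)$, a fixed vector $x^*$, and an algorithm that assigns to each instance rational matrices $C(1),C(2)$, such that the following hold.

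(i) Each mode has the form (2) with $\mathcal N_i^2=0$ and is mean square stable by itself.

(ii) For every transition matrix with $\lambda_{12}\lambda_{21}>0$ and each initial mode, statements (ii)–(iv) of Theorem 1 hold.

Consequently, Corollary 1 holds for these systems, for each fixed irreducible transition matrix.

**Proof:** Write the system of Theorem 1 as

$$\xi(k+1)=A_1\xi(k)+A_2u(k)+\big(C_1\xi(k)+C_2u(k)\big)w(k),\qquad 0=H\xi(k), \tag{16}$$

where $\xi\in\mathbb R^{2932}$, $u\in\mathbb R^{154}$ and $H=[0\ \ I_{154}]$. Its distinguished initial state has the form $(\xi^*,0)$. The new state is $x=(\xi^1,\xi^2,u)$, and we put $x^*=(\xi^*,\xi^*,0)$. In mode $i$, let

$$\begin{aligned}\xi^{i}(k+1)&=\tfrac12\xi^i(k)+H^Tu(k),\\ \xi^{3-i}(k+1)&=A_1\xi^i(k)+A_2u(k)+\big(C_1\xi^i(k)+C_2u(k)\big)w(k),\\ 0&=H\xi^i(k).\end{aligned} \tag{17}$$

(i) Split $\xi^i=(\alpha_1,\alpha_2)$ with $\alpha_2=H\xi^i$, and split $A_1=[A_{11}\ \ A_{12}]$ accordingly. Put $v=u+\alpha_2/2$ and $\gamma=\xi^{3-i}-A_2\alpha_2$. The equation for $\gamma$ contains the term $(A_{12}-A_2/2)\alpha_2$, which is removed by a row operation with the constraint. Then (17) becomes

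$$\begin{aligned}\alpha_1(k+1)&=\tfrac12\alpha_1(k),&\gamma(k+1)&=A_{11}\alpha_1(k)+\big(C_1\xi^i(k)+C_2u(k)\big)w(k),\\ \alpha_2(k+1)&=v(k),&0&=\alpha_2(k).\end{aligned}$$

In the coordinates $(\alpha_1,\gamma,v,\alpha_2)$, this is (2) with $\mathcal N_i=\begin{bmatrix}0&I\\0&0\end{bmatrix}$. If the mode never changes, then $\alpha_2=v=u=0$ and $\alpha_1(k)=2^{-k}\alpha_1(0)$. Thus $\mathbb E\|x(k)\|^2=O(4^{-k})$.

(ii) Let $\eta(k)=\xi^{r_k}(k)$ be the active copy. The constraint reads $H\eta(k)=0$. If $r_{k+1}=r_k$, the constraint at time $k+1$ forces $u(k)=0$, and hence $\eta(k+1)=\eta(k)/2$. If $r_{k+1}\ne r_k$, then $\eta(k+1)$ is obtained from $(\eta(k),u(k))$ by one step of (16).

Almost surely there are infinitely many times $\tau_0<\tau_1<\cdots$ at which $r_{k+1}\ne r_k$. Put $n_k=\#\{l:\tau_l<k\}$ and $\hat w(l)=w(\tau_l)$. By the preceding paragraph, every path solution of (17) satisfies

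$$\eta(k)=2^{n_k-k}\hat\xi(n_k),\qquad u(k)=\begin{cases}2^{n_k-k}\hat u(n_k),&r_{k+1}\neq r_k,\\0,&r_{k+1}=r_k,\end{cases} \tag{18}$$

where $(\hat\xi,\hat u)$ is a path solution of (16) with noise $\hat w$.

Conversely, each such $(\hat\xi,\hat u)$ and each initial value of the inactive copy give exactly one path solution of (17). Indeed, the inactive copy never occurs on the right of (17). Its value at time $k+1$ is $(A_1+C_1w(k))\eta(k)$ if $r_{k+1}=r_k$, and $\eta(k)/2+H^Tu(k)$ otherwise.

Conditionally on the chain, the $\hat w(l)$ are independent standard normal variables. Theorem 1 therefore gives uniqueness and the consistency of $x^*$.

Let $\hat\Gamma$ be the envelope of (16) with noise $\hat w$, and put $\Gamma'(k)=2^{n_k-k}\hat\Gamma(n_k)$. Let $\chi_k$ be the indicator of $r_{k+1}=r_k$. An envelope of (17) is

$$\Gamma(0)=1+\Gamma'(0),\qquad \Gamma(k+1)=\Gamma'(k+1)+c\,(1+\chi_k|w(k)|)\,\Gamma'(k).$$

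Conditionally on the chain, $\chi_kw(k)$ is independent of $\hat w$. The conditional mean of $\Gamma'(k)$ is at most $c\,2^{n_k-k}2^{-n_k}=c\,2^{-k}$. Since $n_k\le k$, its conditional second moment has a finite bound that does not depend on the chain. For an unsolvable instance this bound is $c\,4^{-k}$. This proves statements (ii) and (iii) of Theorem 1 for (17).

Finally, the event $n_k=k$ has probability at least $\min(\lambda_{12},\lambda_{21})^k$. By (18), the solution from $x^*$ satisfies

$$\mathbb E\|x(k)\|^2\ge\min(\lambda_{12},\lambda_{21})^k\,\mathbb E\|\hat\xi(k)\|^2.$$

The growing entry found in the proof of Theorem 1(iv) belongs to $\hat\xi(k)$. This proves statement (iv), for every nonzero noise intensity. ∎

**Remark 3:** The index in Theorem 2 is the smallest possible. For rational data of the form (2) with all $\mathcal N_i=0$, Proposition 1 decides stability for any number of modes. Within the class (2), the number of modes is also the smallest possible. If $N=1$, the nilpotent part of every path solution vanishes, and what remains is a standard stochastic system.

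## V. Illustrative examples

The first example shows the growth mechanism in a simpler system. The second explains why uniqueness had to be proved directly in Theorem 2.

**Example 1:** Take $d=h=2$ and $g=3$ in Lemma 2. With $\phi=\omega_0^2-2\omega_0$, define $W$ by

$$\beta_1=y,\qquad\beta_2=\phi\beta_3,\qquad \tfrac12\big[\phi\beta_2+\big(1+2\phi+\omega_1^2+(\omega_2-1)^2\big)\beta_3\big]=\tfrac12\omega_1\beta_1.$$

The resulting system has one mode, dimension $74$ and index four. Without noise, all its solutions vanish in finite time. Put $s_l=w(2l)$ and $t_l=w(2l+1)-1$. By (6), the solution from $x^*$ satisfies

$$y(2L+1)=\prod_{l=1}^L\frac{s_l}{t_{l-1}^4+s_l^2+t_l^2}.$$

If $(s,t)$ has a bounded density, polar coordinates give, for $a\ge0$ and $\tau\ne0$,

$$\mathbb E\,\frac{s^2\,(1+\log^+(1/|t|))^a}{(\tau^4+s^2+t^2)^2}\le c_a\Big(1+\log^+\frac1{|\tau|}\Big)^{a+1}.$$

Integrating backwards from $l=L$ shows that $\mathbb Ey(2L+1)^2<\infty$. The other entries of $x(k)$ only carry additional polynomial factors, which can be absorbed into the Gaussian densities. So all second moments are finite.

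For a lower bound, let $a_l=(3/2)^l$. Restrict to $|t_0|\le\mathrm e^{-1}$ and to the annuli

$$\mathrm e^{-4a_l/3}\le(s_l^2+t_l^2)^{1/2}\le\mathrm e^{-a_l},\qquad 1\le l\le L.$$

There $t_{l-1}^4\le s_l^2+t_l^2$, so the square of the $l$th factor has integral at least $\pi a_l/12$ over its annulus. Hence

$$\mathbb E\,y(2L+1)^2\ge c^L(3/2)^{L(L+1)/2}.$$

No regular deterministic system of finite order reproduces these moments.

**Example 2:** Let $n=3$, $N=2$, $C(i)=0$ and $\lambda_{12}\lambda_{21}>0$. In mode $i$, let

$$x_i(k+1)=x_3(k),\qquad x_{3-i}(k+1)=0,\qquad 0=x_i(k).$$

Both modes have the form (2) with $\mathcal N_i^2=0$. Choose $k\ge1$ with $r_{k+1}\ne r_k$. The sequence with $x(k)=e_3$, $x(k+1)=e_{r_k}$ and all other terms zero is a nonzero path solution with $x(0)=0$. If $\lambda_{12}=\lambda_{21}=1$, it is even deterministic given $r_0$. Thus the uniqueness assertion of [6, Lemma 6] needs an additional hypothesis when noncausal modes switch.

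## VI. Conclusion

This paper has located the index at which exact mean square stability tests cease to exist for pathwise solutions of (1) with Gaussian noise. Under Assumption 1, the strict LMI of [6] is exact at index one. With two modes of index two, no algorithm and no computable hierarchy of LMIs is exact. The same holds without jumps at index eleven. The dimensions have not been optimized, and the least index at which the problem without jumps becomes undecidable remains open.
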